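# Exact Order Reduction of DC Microgrids with Constant Power Loads: A Logarithmic Law

Claude

*Autonomous unpublished manuscript*

*Abstract*— The equilibrium of a DC microgrid with $m$ constant power loads (CPLs) solves $m$ coupled quadratic equations. One unknown suffices when all loads share a voltage. We ask how few can suffice when no two loads have the same voltage curve. The *order* $r$ is the dimension spanned by the load voltage drops as the common reference voltage varies, with the powers fixed. For $m$ different voltage curves we prove $r\ge 1+\frac12\log_2 m$ on every topology. If every load is *directly fed*, meaning that it can be reached from a converter without crossing another load bus, then $r\ge 1+\lceil\log_2 m\rceil$. Specially tuned meshed networks attain this value for every $m$. When $m=2^{r-1}$, every directly fed network attaining it is solved in closed form on a hyperelliptic curve. The networks we construct have exact equivalents with $O(\log^2m)$ loads. An explicit example shows two different four-load networks with identical voltages at every reference voltage.

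*Index Terms*— DC microgrid, constant power load, exact equivalent, order reduction, identifiability, hyperelliptic curve.

## I. Introduction

Tightly regulated electronic loads draw constant power, and this makes the steady state of a DC microgrid nonlinear. Studies of that steady state use two kinds of model: 1) one equivalent CPL; 2) $m$ CPLs in a resistive network.

The first model neglects the resistance of the DC bus. All loads then have the same voltage, which solves a scalar quadratic equation. Liu, Su, Sun, Yuan and Han [1] point out that this is usually unrealistic, and they treat the second model as a fixed-point problem in $m$ unknowns. Its solvability is now well understood. Sufficient conditions are given in [1], [2], a necessary one in [3], and exact criteria in [4], [5].

Much less is known about what lies between one unknown and $m$ unknowns. Unloaded buses can be eliminated [6], and loads with identical voltages can be merged. One might expect that, after these two steps, every remaining load needs an unknown of its own. This turns out to be false, which raises two questions.

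1) How few unknowns can describe exactly the equilibria of $m$ loads with different voltages?
2) Which microgrids reach the minimum, and can they be replaced by smaller ones?

For $m$ loads with pairwise different voltage curves, our contributions are as follows.

- At least $1+\frac12\log_2m$ linear unknowns are always needed. For directly fed loads the minimum is exactly $1+\lceil\log_2m\rceil$.
- When $m$ is a power of two, the voltages of every directly fed microgrid reaching the minimum are found in closed form.
- The minimizers we construct have exact equivalents with $O(\log^2m)$ loads. Their powers and voltage curves determine only $O(m\log m)$ of their $m(m+1)/2$ network parameters.

Section II collects standard facts and Section III gives the model. Section IV proves the lower bounds and describes the equality case. Section V constructs the minimizers and their equivalents. Section VI gives an example, and Section VII concludes.

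## II. Preliminaries and Notation

**Definition 1.** The symbols $\succ$ and $\succeq$ denote entrywise inequalities, $1_m$ is the vector of ones, and $\rho(\cdot)$ is the spectral radius. For vectors, $u\circ v$ and $u^{-1}$ are taken entrywise. The real polynomials of degree at most $k$ form the space $\mathcal P_k$.

**Lemma 1** [7].
1) A symmetric positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. The inverse is positive if the matrix is irreducible.
2) If $A\succeq0$ and $Ax\prec x$ for some $x\succ0$, then $\rho(A)<1$.

**Lemma 2** [8]. The normalization of the projective closure of an irreducible complex algebraic curve is a compact connected Riemann surface. It coincides with the curve near nonsingular points, and the coordinates are meromorphic on it. A nonconstant meromorphic function on such a surface takes every value of $\mathbb C\cup\{\infty\}$, each finitely many times.

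**Lemma 3** (Carathéodory). A nonnegative combination of vectors in $\mathbb R^N$ is a nonnegative combination of at most $N$ of them.

## III. DC-Microgrid Model

We use the steady-state model of [1]. A connected resistive network joins $n$ converters and $m$ CPLs with powers $P\succ0$. Its Laplacian has blocks $Y_{SS},Y_{SL},Y_{LS},Y_{LL}$. The converters share the reference voltage $t=u_{\rm ref}$ and obey $u_S=t1_n-Ki_S$, where $K$ is the positive diagonal matrix of virtual resistances.

Let $u$ and $I$ be the load voltages and the currents drawn by the loads, and let $\Theta=\operatorname{diag}\{P_j\}$. Eliminating the converter nodes gives

$$Y_1(t1_m-u)=I=\Theta u^{-1},\qquad Y_1=Y_{LL}-Y_{LS}(Y_{SS}+K^{-1})^{-1}Y_{SL}.\tag{1}$$

The matrix $Y_1$ is symmetric, positive definite and irreducible. Its off-diagonal entries are nonpositive, and $Z=Y_1^{-1}\succ0$ [1]. The converters supply the total current $J=1_m^TI$. Since a Laplacian has zero row sums,

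$$Y_11_m=-Y_{LS}(Y_{SS}+K^{-1})^{-1}K^{-1}1_n\succeq0.\tag{2}$$

**Definition 2.** Load $j$ is *directly fed* if $(Y_11_m)_j>0$.

By (2), this means that load $j$ is adjacent to a converter. If unloaded junctions were first removed by Kron reduction [6], it means that some path from a converter to $j$ crosses no other load bus. Thus, when each load hangs from the DC bus on its own service cable, all loads are directly fed, whatever the shape of the bus.

**Remark 1:** Every symmetric matrix with negative off-diagonal entries and positive row sums occurs as $Y_1$. Take one converter with a small virtual resistance $k_1$ and put $Y_{LL}=(Y_1^{-1}-k_11_m1_m^T)^{-1}$. This matrix has the same sign properties, and its row sums serve as the conductances from the converter to the loads.

Let $t_c$ be the infimum of the $t$ for which (1) has a positive solution. The next statement is essentially known [1], [4], [5].

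**Proposition 1:** For $t>t_c$, equation (1) has a largest positive solution $u(t)$. It is the only positive solution with

$$\rho\big(Z\Theta\operatorname{diag}\{u_j^{-2}\}\big)<1.\tag{3}$$

It is real analytic in $t$, and $u(t)/t\to1_m$ as $t\to\infty$.

**Proof.** Put $A=Z\Theta$. The solutions are the fixed points of the increasing map $F_t(u)=t1_m-Au^{-1}$. If $F_t(v)\succeq v\succ0$, the iterates starting at $t1_m$ decrease to the largest positive solution $u$, and $u\succeq v$. This applies to $v=\frac t21_m$ for large $t$, so $t_c$ is finite.

It also applies to a positive solution $v$ belonging to some $t_0<t$. In that case

$$u-v=(t-t_0)1_m+A\operatorname{diag}\{(u_jv_j)^{-1}\}(u-v)\succ A\operatorname{diag}\{u_j^{-2}\}(u-v),$$

and Lemma 1 gives (3). Moreover $t1_m-u\preceq Av^{-1}$ stays bounded as $t\to\infty$.

Conversely, let $v$ be a positive solution at $t$ that satisfies (3). Then $0\preceq u-v\preceq A\operatorname{diag}\{v_j^{-2}\}(u-v)$, which forces $v=u$. Analyticity now follows from the implicit function theorem. ∎

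In particular, any positive solution with sufficiently large entries is $u(t)$.

## IV. Lower Bounds on the Order of a DC Microgrid

### A. Problem Formulation

**Definition 3.** The *order* $r$ of a microgrid is the dimension of

$$\mathcal D=\operatorname{span}\{t1_m-u(t):t>t_c\}\subset\mathbb R^m.$$

The functions $u_j(t)$ are its *voltage curves*. They form a set $\mathcal U$, and $d=|\mathcal U|$ is the number of different ones.

Thus $r$ is the least number of unknowns $z$ for which a substitution $u=t1_m-Nz$, with a constant matrix $N$, is exact. By analyticity, every interval of reference voltages gives the same $\mathcal D$. Since row rank equals column rank and $Z\Theta$ is invertible, $r$ is also the dimension of the function space

$$V=\operatorname{span}\{t-u_j\}=\operatorname{span}\{1/u_j\}.\tag{4}$$

Clearly $r\le d$. The problem is to find how small $r$ can be for given $d$.

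### B. Related Results

Kron reduction [6] removes unloaded buses and leaves the CPLs in place. Merging variables that coincide, as in the aggregation of polynomial systems [9], gives $r\le d$ and nothing more. For networks of power-law resistors, [10] shows that exact smaller replacements need not exist.

In network identification, [11] recovers the admittance matrix under the hypothesis that the voltage snapshots have full rank. The order measures the rank of the drops that a sweep of the reference voltage can produce. We know of no earlier example with $r<d$, and of no earlier lower bound on $r$ that grows with $d$.

**Remark 2:** For almost all $(Y_1,P)$ one has $r=m$. Indeed, the coefficients of $t^{-1},t^{-3},\dots,t^{1-2m}$ in the expansion of $u(t)^{-1}$ are polynomials in the entries of $Z\Theta$. For diagonal $Z$ their determinant is a nonzero multiple of a Vandermonde determinant, so it does not vanish identically. A bound valid for every microgrid needs a different argument.

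### C. Bounds and the Equality Case

We continue the equilibrium to complex $t$. By (3), the Jacobian $Y_1-\Theta\operatorname{diag}\{u_j^{-2}\}$ is nonsingular along the branch $(t,u(t))$. The branch therefore lies on a single irreducible curve of complex solutions of (1). Let $\Sigma$ be its Riemann surface.

The functions $t,u_j,I_j$ are meromorphic on $\Sigma$ and satisfy (1) there. A linear relation among them holds on $\Sigma$ if and only if it holds for $t>t_c$.

**Proposition 2:** The following statements hold on $\Sigma$.

1) $\|u\|+\|I\|\le C(1+|t|)$ for some constant $C$. Hence each $u_j$ is finite and nonzero wherever $t$ is finite.
2) Where $t$ is finite, $\operatorname{Re}u_j$ has the same sign (positive, zero or negative) as $\operatorname{Re}t$.
3) The set $\operatorname{Re}t=0$ consists of finitely many disjoint copies of the axis $t=\mathrm is$, $s\in\mathbb R$. We call them *lines*. On a line $\ell$, the number $\operatorname{Im}u_j$ has a constant sign $c_\ell(u_j)=\pm1$.
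4) If $c_\ell(u_j)=c_\ell(u_k)$ for every line $\ell$, then $u_j=u_k$.
5) For each line $\ell$ there are linear functionals $\phi_\ell^+,\phi_\ell^-$ on $V$ such that, for every directly fed load $j$,

$$\phi_\ell^\pm(1/u_j)=0\ \text{ if }c_\ell(u_j)=\pm1,\qquad \phi_\ell^\pm(1/u_j)>0\ \text{ if }c_\ell(u_j)=\mp1.\tag{5}$$

**Proof.** The principal submatrices of $Z$ are invertible, so $I\circ ZI=0$ has no nonzero complex solution. By homogeneity, $\|I\circ ZI\|\ge c\|I\|^2$ for some $c>0$. Equation (1) reads $I\circ ZI=tI-P$, so $c\|I\|^2\le|t|\,\|I\|+\|P\|$. Together with $u=t1_m-ZI$ and $u_jI_j=P_j$, this proves 1).

The real part of (1) is

$$\big(Y_1+\operatorname{diag}\{P_j|u_j|^{-2}\}\big)\operatorname{Re}u=(\operatorname{Re}t)\,Y_11_m .$$

The matrix on the left has a positive inverse, and $Y_11_m$ is nonnegative and nonzero. This proves 2).

If $\operatorname{Re}t=0$, then $u_j^2<0$ by 1) and 2). The Jacobian is then positive definite, so $t$ is a local coordinate. Hence $t$ is a finite unramified covering over the imaginary axis, and 3) follows.

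Under the hypothesis of 4), the ratio $u_j/u_k$ is positive on every line. By 2), it is not a negative real number where $\operatorname{Re}t\ne0$. It can therefore be negative only at the finitely many poles of $t$. By Lemma 2 it is constant, and by Proposition 1 the constant is $1$.

Finally, as $s\to\pm\infty$ the line $\ell$ tends to a pole $p^\pm$ of $t$. Define $\phi_\ell^\pm(f)$ as the value of $f/t$ at $p^\pm$, which is finite by 1).

Let $v$ and $a$ be the values of $u/t$ and $I/t$ at one of these two points. They are real, because both quotients are real on $\ell$. They are nonnegative by 2), because the point can also be approached with $t$ real and positive. From (1),

$$a\circ v=0,\qquad a=Y_11_m-Y_1v.$$

If $j$ is directly fed and $v_j=0$, then $a_j\ge(Y_11_m)_j>0$. So exactly one of the following holds:

$$v_j>0,\ \ u_j\sim v_jt;\qquad\text{or}\qquad a_j>0,\ \ u_j\sim \frac{P_j}{a_jt}.\tag{6}$$

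On $\ell$, the sign of $\operatorname{Im}u_j$ equals that of $s$ in the first case and is opposite in the second. Since the functional takes the value $a_j/P_j$ on $1/u_j$, this proves 5). ∎

**Theorem 1.** Consider any microgrid of order $r$.

1) It has at most $\binom{2r-1}{r}\le4^{r-1}$ different voltage curves.
2) Its directly fed loads have at most $2^{r-1}$ different voltage curves.

**Proof.** For nonempty $\mathcal B\subset\mathcal U$, put

$$a(\mathcal B)=\dim\operatorname{span}\{v:v\in\mathcal B\},\qquad b(\mathcal B)=\dim\operatorname{span}\{1/v:v\in\mathcal B\}.$$

By (4), $a(\mathcal B)\le r+1$ and $b(\mathcal B)\le r$.

For 1), we show $|\mathcal B|\le\binom{a+b-2}{a-1}$ by induction on $|\mathcal B|$. This is clear for a singleton. Otherwise, the ratio of two members is nonconstant, since it tends to $1$ along the branch. So there is a point of $\Sigma$ where the members do not all have the same order of vanishing.

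Let $\mathcal B'$ consist of the members of least order at that point, and let $\mathcal B''$ be the rest. No member of $\mathcal B'$ is a combination of members of $\mathcal B''$. Likewise, no reciprocal from $\mathcal B''$ is a combination of reciprocals from $\mathcal B'$. Hence $a(\mathcal B'')\le a-1$ and $b(\mathcal B')\le b-1$, so

$$|\mathcal B|\le\binom{a+b-3}{a-2}+\binom{a+b-3}{a-1}=\binom{a+b-2}{a-1}.$$

Taking $\mathcal B=\mathcal U$ proves 1).

For 2), we show by induction that every nonempty set of voltage curves of directly fed loads satisfies

$$|\mathcal B|\le2^{\,b(\mathcal B)-1}.\tag{7}$$

Again this is clear for a singleton. Otherwise, by 4) of Proposition 2, some line $\ell$ splits $\mathcal B$ into two nonempty parts $\mathcal B^\pm=\{c_\ell=\pm1\}$. By (5), $\phi_\ell^\pm$ vanishes on the reciprocals from $\mathcal B^\pm$ but not on those from $\mathcal B^\mp$. Thus $b(\mathcal B^\pm)\le b(\mathcal B)-1$, and each part has at most $2^{\,b(\mathcal B)-2}$ members. ∎

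**Remark 3:** By (6), the two ends of a line are complementary short circuits. Each directly fed load is shorted at one end and draws negligible current at the other. The resulting halving argument resembles the vertex bound for two-level polytopes [12]. Continuation to a half-plane is familiar from positive-real functions, and from the quadratic vector equation of random matrix theory [13], which has the same form as (1).

Equality in 2) forces a closed form. Given real numbers $e_l^+,e_l^-$ for $1\le l\le\nu$, and a sign vector $\sigma\in\{\pm1\}^\nu$, define

$$p_\sigma(x)=\prod_{l=1}^\nu(x-e_l^{\sigma_l}),\qquad w^2=x\prod_{l=1}^\nu(x-e_l^+)(x-e_l^-).\tag{8}$$

**Theorem 2.** Suppose that all loads are directly fed and that $d=2^\nu$, where $\nu=r-1\ge1$. Then the voltage curves can be labelled by $\sigma\in\{\pm1\}^\nu$ so that

$$u_\sigma=\frac{x\,p_\sigma(x)}{w},\qquad\frac1{u_\sigma}=\frac{p_{-\sigma}(x)}{w},\qquad t=\frac{T(x)}{w}.\tag{9}$$

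Here $T$ is a real monic polynomial of degree $r$, and the $2\nu$ numbers $e_l^\pm$ are real, nonzero and distinct. Thus the equilibria are parametrized by the curve (8), which is hyperelliptic of genus $\nu$ (elliptic for $\nu=1$).

The proof is given in the Appendix.

## V. Microgrids of Minimal Order and Their Equivalents

### A. Construction

The functions (9) have the right dimension for any choice of roots. What must be shown is that a network with positive conductances and positive powers produces them.

**Theorem 3.** For every $m\ge1$ there is a microgrid with $m$ directly fed loads, pairwise different voltage curves and order

$$r=1+\lceil\log_2m\rceil .$$

It can be chosen with all off-diagonal entries of $Y_1$ negative.

**Proof.** For $m\le3$, join loads of different powers to one converter by equal cables. The voltage curves differ, and Theorem 1 gives $r=m$, as required.

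Let $m\ge4$ and $\nu=\lceil\log_2m\rceil$. Put $\mathcal H=\{\pm1\}^2$ if $\nu=2$, and $\mathcal H=\{\sigma\in\{\pm1\}^\nu:\sigma_1\sigma_2\sigma_3=1\}$ if $\nu\ge3$. Index the loads by a set $\mathcal S$ with $\mathcal H\subset\mathcal S\subset\{\pm1\}^\nu$ and $|\mathcal S|=m$. Products of one, two or four distinct coordinates average to zero on $\mathcal H$.

*Step 1: the voltages.* Put $e_l=1+l/(4\nu^2)$ and $e_l^\pm=e_l\pm\varepsilon$. For large real $x$ and $w>0$, define $u_\sigma$ by (9). Let

$$\xi_0=1,\qquad\xi_l=\frac{\varepsilon}{x-e_l},\qquad\omega=\frac1w\prod_{l=1}^\nu(x-e_l),$$

$$\alpha_l(\sigma)=\sigma_l\prod_{k\ne l}\Big(1-\frac{\varepsilon\sigma_k}{e_l-e_k}\Big).$$

Partial fractions give $p_\sigma/w=\omega\,(1-\sum_{l\ge1}\alpha_l\xi_l)$. With constants $\theta_l$ to be chosen, set $t=\omega\,(x+2+\sum_{l\ge1}\theta_l\xi_l)$. Using $x\xi_l=\varepsilon+e_l\xi_l$, we obtain

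$$u^{-1}=\omega B\xi,\qquad t1_m-u=\omega\Psi\xi.\tag{10}$$

The columns of the $m\times(\nu+1)$ matrices $B$ and $\Psi$ are the following functions on $\mathcal S$:

$$\beta_0=1,\quad\beta_l(\sigma)=-\alpha_l(-\sigma),\qquad\psi_0=2+\varepsilon\sum_{l\ge1}\alpha_l,\quad\psi_l=\theta_l+e_l\alpha_l .$$

Hence (1) holds as soon as $Y_1\Psi=\Theta B$.

*Step 2: the powers.* A symmetric $Y_1$ requires $B^T\Theta\Psi$ to be symmetric, that is,

$$E_{kl}=\beta_k^T\Theta\psi_l-\beta_l^T\Theta\psi_k=0,\qquad0\le k<l\le\nu.\tag{11}$$

Take

$$P_\sigma=\frac1{|\mathcal H|}\Big(1+\sum_{1\le k<l\le\nu}\gamma_{kl}\sigma_k\sigma_l\Big)\ \text{ on }\mathcal H,\qquad P_\sigma=\varepsilon\ \text{ on }\mathcal S\setminus\mathcal H.$$

Then (11) is a square polynomial system in $(\theta,\gamma)$ with parameter $\varepsilon$.

At $\varepsilon=0$ we have $\alpha_l=\beta_l=\sigma_l$, and the means $\mu_l=\sum_\sigma P_\sigma\sigma_l$ are linear forms in $\gamma$. For $k,l\ge1$,

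$$E_{0l}=\theta_l+(e_l-2)\mu_l,\qquad E_{kl}=(e_l-e_k)\gamma_{kl}+\theta_l\mu_k-\theta_k\mu_l .$$

These vanish at $(\theta,\gamma)=0$. The Jacobian there is triangular, with nonzero diagonal entries $1$ and $e_l-e_k$. By the implicit function theorem, (11) has a solution for all small $\varepsilon$, and it tends to $0$ with $\varepsilon$. For small $\varepsilon>0$ all powers are positive.

*Step 3: the network.* We use the block form of the symmetric rank-one update from quasi-Newton methods. Define

$$R=\Psi-B,\quad M=R^T\Theta\Psi,\quad Q=RM^{-1}R^T,\quad Y_1=\Theta-\Theta Q\Theta.\tag{12}$$

By (11), $M$ is symmetric. At $\varepsilon=0$ it equals $\operatorname{diag}\{2,e_1(e_1-1),\dots,e_\nu(e_\nu-1)\}$, so it is invertible for small $\varepsilon$. Thus $Y_1$ is symmetric, and $Y_1\Psi=\Theta\Psi-\Theta R=\Theta B$.

At $\varepsilon=0$ we also have

$$Q_{\sigma\tau}=\frac12+\sum_{l=1}^\nu\Big(1-\frac1{e_l}\Big)\sigma_l\tau_l>\frac14,\qquad QP=\frac121_m .$$

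For small $\varepsilon>0$, the off-diagonal entries of $Y_1$ are therefore negative, and $Y_11_m=\Theta(1_m-QP)\succ0$. By Remark 1, $Y_1$ belongs to a microgrid whose loads are all directly fed.

As $x\to\infty$, both $t$ and all $u_\sigma$ are asymptotic to $\sqrt x$. By Proposition 1, (10) gives $u(t)$ for large $t$. The polynomials $p_\sigma$ differ, so the voltage curves differ. Finally, $r\le\nu+1$ by (10), and $r\ge\nu+1$ by Theorem 1. ∎

### B. Exact Equivalents

**Theorem 4.** Let a microgrid of order $r$ be constructed as in Theorem 3. There is a microgrid with at most $r(r+2)$ directly fed loads such that:

1) its voltage curves are among those of the original, and every original voltage drop is a fixed linear combination of its drops;
2) it has the same $t_c$, and the same total current $J(t)$ for all $t>t_c$.

**Proof.** For $m\le3$, take the microgrid itself. Otherwise fix $B$, $\Psi$ and $R$ as above. The triple

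$$(R^T\Theta\Psi,\ R^TP,\ B^TP)\in\mathbb R^{r^2+2r}$$

depends linearly on $P$. By Lemma 3, some $P'\succeq0$ with at most $r(r+2)$ nonzero entries gives the same triple.

Keep only those loads, mark the restricted matrices by a prime, and put $Y_1'=\Theta'-\Theta'Q'\Theta'$ with $\Theta'=\operatorname{diag}\{P'_\sigma\}$. The off-diagonal entries are negative. The row sums are $P'_\sigma(1-(QP)_\sigma)>0$, because $R^TP$ is preserved. Moreover $R'^T\Theta'\Psi'=M$, so $Y_1'\Psi'=\Theta'B'$.

Thus $Y_1'$ defines a microgrid whose voltage curves, for large $t$, are the retained $u_\sigma$. The total current $J=\omega P^TB\xi$ is unchanged. Since $M$ is invertible, $\Psi'$ has rank $r$, so both microgrids have the same space $V$.

It remains to compare the thresholds. By analyticity, the retained voltages solve the reduced equations for all $t>t_c$. Hence $t_c'\le t_c$.

Conversely, every original $t-u_\sigma$ is a fixed combination of the retained drops, so it extends analytically to $t>t_c'$. The identity $u\circ Y_1(t1_m-u)=P$ persists there. No $u_\sigma$ can vanish, so all remain positive. Hence $t_c\le t_c'$. ∎

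For example, there is a microgrid with $2^{20}$ loads, no two sharing a voltage curve, that has order $21$ and an exact equivalent with at most $483$ loads. Any equivalent with property 1) needs at least $r$ loads.

**Corollary 1.** Two microgrids with the same powers have the same $t_c$ and the same $u(t)$ if and only if $Y_1'-Y_1$ vanishes on $\mathcal D$. Consequently, each microgrid of Theorem 3 lies in a family of dimension $\frac12(m-r)(m-r+1)$ with identical voltage curves. Only $mr-\frac12r(r-1)$ parameters of $Y_1$ are determined.

**Proof.** Necessity follows by subtracting the two copies of (1). If the difference vanishes on $\mathcal D$, then $u(t)$ solves the second system. So $t_c'\le t_c$, and $u'=u$ for large $t$ by Proposition 1. Then $\mathcal D'=\mathcal D$, and the roles can be exchanged.

The symmetric matrices vanishing on $\mathcal D$ form a space of the stated dimension. All small perturbations from this space preserve the strict sign conditions of Remark 1. ∎

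## VI. Case Study

The proof of Theorem 3 uses a small parameter. The following example is explicit. One converter, with any virtual resistance $k_1>0$, feeds four loads with

$$P=[128\ \ 192\ \ 64\ \ 128]^T\ \text{W}$$

through conductances $y_{0j}=8,\,9,\,2,\,3$ S. The cables between the loads depend on a parameter $\delta\in[0,1]$ and are listed in Table I.

TABLE I. Conductances Between the Loads (S)

| $y_{12}$ | $y_{13}$ | $y_{14}$ | $y_{23}$ | $y_{24}$ | $y_{34}$ |
|---|---|---|---|---|---|
| $2-2\delta$ | $50-6\delta$ | $4\delta$ | $3\delta$ | $21.5-2\delta$ | $33-6\delta$ |

Let $w^2=x(x-1)(x-2)(x-3)(x-4)$ and $T_S=x^3+18.5x^2-112x+128$. With $p_j$ as in Table II, we claim that for every $\delta$ and large $x$ the equilibrium is

$$u_j=\frac{xp_j}{w},\qquad u_S=\frac{T_S}{w},\qquad J=\frac{512x^2-2560x+2816}{w},\qquad u_{\rm ref}=u_S+k_1J.$$

Since $1/u_j=p_{5-j}/w$, the current balance at load $j$ reads

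$$y_{0j}(T_S-xp_j)+x\sum_{k}y_{jk}(p_k-p_j)=P_j\,p_{5-j}.\tag{13}$$

Table II verifies (13) for $\delta=0$.

TABLE II. Terms of the Current Balance

| $j$ | $p_j$ | $y_{0j}(T_S-xp_j)$ | $\sum_ky_{jk}(p_k-p_j)$ |
|---|---|---|---|
| 1 | $(x-1)(x-3)$ | $180x^2-920x+1024$ | $-52x+152$ |
| 2 | $(x-1)(x-4)$ | $211.5x^2-1044x+1152$ | $-19.5x+84$ |
| 3 | $(x-2)(x-3)$ | $47x^2-236x+256$ | $17x-84$ |
| 4 | $(x-2)(x-4)$ | $73.5x^2-360x+384$ | $54.5x-152$ |

The parameter adds $\delta\kappa_j\kappa_k$ to $y_{jk}$, where $\kappa=(2,-1,-3,2)$. Since $\sum\kappa_j=0$ and $\sum\kappa_jp_j=0$, equation (13) is unaffected. Proposition 1 then proves the claim.

The four voltage curves are different, but

$$2u_1-u_2-3u_3+2u_4=0$$

at every reference voltage, so $r=3$. By Theorem 1, no microgrid with fewer loads, all directly fed, has $r<d$.

**Case 1:** $\delta=0$. The loads form the ring 1–2–4–3.

**Case 2:** $\delta=1$. Cable 1–2 is absent and both diagonals are present.

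By Corollary 1, the two cases collapse at the same reference voltage and have identical voltages at every bus above it. A sweep of the reference voltage cannot tell them apart, even with known powers and a meter at every bus.

## VII. Conclusions

For $m$ directly fed CPLs with different voltage curves, the least possible order is exactly $1+\lceil\log_2m\rceil$. When $m$ is a power of two, reaching it forces the closed form (9). The minimizers constructed here have exact equivalents with $O(\log^2m)$ loads, although none of their loads can be merged.

Such networks are nongeneric, so these results describe the limits of exact reduction and do not give a reduction method for a typical grid. Two gaps remain. If some loads are not directly fed, the least order is located only between $1+\frac12\log_2m$ and $1+\lceil\log_2m\rceil$. We also do not know whether $r(r+2)$ in Theorem 4 can be lowered to $O(r)$.

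## Appendix. Proof of Theorem 2

*Step 1: the voltage curves form a cube.* Call $\mathcal B\subset\mathcal U$ *tight* if equality holds in (7). By hypothesis, $\mathcal U$ is tight. The proof of (7) shows that if a line splits a tight set, then both parts are tight and have half its size.

Call the nonconstant functions $c_\ell:\mathcal U\to\{\pm1\}$, taken up to sign, *cuts*. List the different cuts in any order as $c_1,\dots,c_N$. We claim that the first $k$ cuts divide $\mathcal U$ into $2^k$ tight cells of size $2^{\nu-k}$.

This holds for $k=1$. Assume it for some $k<N$. It suffices to show that $c_{k+1}$ splits every cell. Suppose instead that it is constant on a cell $\mathcal C$. After changing signs, $c_1=\dots=c_{k+1}=1$ on $\mathcal C$.

By (5), there are functionals $\phi_i$ with $\phi_i(1/v)=0$ when $c_i(v)=1$, and $\phi_i(1/v)>0$ otherwise. For $i\le k+1$ they annihilate the reciprocals from $\mathcal C$, which span a subspace of codimension $k$ in $V$.

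For $i\le k$, choose $v_i$ in the cell where $c_i$ alone, among the first $k$ cuts, is negative. The matrix $[\phi_j(1/v_i)]_{i,j\le k}$ is diagonal with positive diagonal. So $\phi_1,\dots,\phi_k$ form a basis of the annihilator, and evaluation at $1/v_i$ gives

$$\phi_{k+1}=\sum_{i\le k}\lambda_i\phi_i,\qquad\lambda_i\ge0.$$

Hence $\{c_{k+1}=1\}$ is the intersection of the sets $\{c_i=1\}$ with $\lambda_i>0$. It contains half of $\mathcal U$, so exactly one $\lambda_i$ is positive. Then $c_{k+1}=c_i$, a contradiction. This proves the claim.

The cuts separate the members of $\mathcal U$ by 4) of Proposition 2. Therefore $N=\nu$, and the cuts label $\mathcal U$ by $\{\pm1\}^\nu$.

*Step 2: the voltages factor.* All zeros and poles of $u_\sigma$ lie at poles of $t$, and each pole of $t$ is an end of a line. By (6), the order of $u_\sigma$ at such a point is either independent of $\sigma$ or a nonzero multiple of one coordinate $\sigma_l$. This partitions the poles of $t$ into sets $\Pi_0,\Pi_1,\dots,\Pi_\nu$, with $\Pi_0$ for the first alternative.

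Let $\sigma$ and $\tau$ differ only in coordinate $l$, with $\sigma_l=1$. The quotient $u_\sigma/u_\tau$ has its zeros and poles in $\Pi_l$, with orders independent of the other coordinates. It tends to $1$ along the branch. By Lemma 2, it is a single nonconstant function $f_l$. It follows that

$$x=u_\sigma u_{-\sigma}$$

is independent of $\sigma$. The zeros and poles of $x$ lie in $\Pi_0$.

*Step 3: one variable suffices.* Put $z_l=1/(f_l-1)$. For large $t$ on the branch, $z_l$ is real and $|z_l|\to\infty$.

For $k\ne l$, fix all coordinates other than $k$ and $l$. This gives a tight set of four curves, whose reciprocals span three dimensions. So $1,f_k,f_l,f_kf_l$ are linearly dependent. Multiplying by $z_kz_l$ gives a nontrivial real relation among $1,z_k,z_l,z_kz_l$. Letting $t\to\infty$ shows that the coefficient of $z_kz_l$ is zero.

Thus every $z_l$ is a nonconstant real affine function of $z=z_1$. We may write $f_l=q_l^+/q_l^-$ with real monic linear polynomials in $z$. Put $q_\sigma=\prod_lq_l^{\sigma_l}$. Then $h=u_\sigma/q_\sigma$ is independent of $\sigma$, and

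$$\frac1{u_\sigma}=\frac{u_{-\sigma}}x=\frac hx\,q_{-\sigma}.$$

Since $\dim V=\nu+1$, the $q_\sigma$ span $\mathcal P_\nu$ and $V=(h/x)\mathcal P_\nu$. As the $q_\sigma$ are monic, their differences span $\mathcal P_{\nu-1}$. But $u_\sigma-u_\tau\in V$ by (4), so $x\mathcal P_{\nu-1}\subset\mathcal P_\nu$. Hence $x$ is a real affine function of $z$. It is nonconstant because $x\sim t^2$ along the branch.

We may therefore use $x$ in place of $z$. Then $q_\sigma=p_\sigma$, and $w=x/h$ gives (8) and the first two formulas in (9). The third follows from $t\in u_\sigma+V$.

Finally, $e_l^+\ne e_l^-$ because $f_l$ is nonconstant. The function $x$ takes every value. It equals $e_l^\pm$ only on $\Pi_l$ and vanishes only on $\Pi_0$. These sets are disjoint, so the numbers $e_l^\pm$ are distinct and nonzero. ∎

## References

[1] Z. Liu, M. Su, Y. Sun, W. Yuan and H. Han, "Existence and stability of equilibrium of DC microgrid with constant power loads," arXiv preprint, Nov. 2017.

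[2] J. W. Simpson-Porco, F. Dörfler and F. Bullo, "Voltage collapse in complex power grids," *Nat. Commun.*, vol. 7, 2016.

[3] N. Barabanov, R. Ortega, R. Griñó and B. Polyak, "On existence and stability of equilibria of linear time-invariant systems with constant power loads," *IEEE Trans. Circuits Syst. I*, vol. 63, 2016.

[4] A. S. Matveev, J. E. Machado, R. Ortega, J. Schiffer and A. Pyrkin, "A tool for analysis of existence of equilibria and voltage stability in power systems with constant power loads," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[5] M. Jeeninga, C. De Persis and A. van der Schaft, "DC power grids with constant-power loads," Parts I and II, *IEEE Trans. Autom. Control*, vol. 68, 2023.

[6] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits Syst. I*, vol. 60, 2013.

[7] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

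[8] P. A. Griffiths, *Introduction to Algebraic Curves*. AMS, 1989.

[9] L. Cardelli, M. Tribastone, M. Tschaikowski and A. Vandin, "Maximal aggregation of polynomial dynamical systems," *Proc. Natl. Acad. Sci. USA*, vol. 114, 2017.

[10] "Exact incompressibility and an approximation lower bound for three-terminal power-law networks," arXiv:2612.22878, 2026.

[11] Y. Yuan, S. H. Low, O. Ardakanian and C. J. Tomlin, "Inverse power flow problem," arXiv:1610.06631.

[12] J. Gouveia, P. A. Parrilo and R. R. Thomas, "Theta bodies for polynomial ideals," *SIAM J. Optim.*, vol. 20, 2010.

[13] O. Ajanki, L. Erdős and T. Krüger, "Quadratic vector equations on complex upper half-plane," *Mem. Amer. Math. Soc.*, vol. 261, 2019.
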